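\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{prop}{Proposition}
\newtheorem*{remark}{Remark}
\newcommand{\rc}{\mathrm{c}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf A Bounded Reserve Suffices: Realizable Aggregation of Batteries with Unequal Efficiencies, Durations, and Power Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elsaadany and Almassalkhi gave a linear aggregate battery model whose schedules can all be delivered without any element charging and discharging at once. Their theorem requires symmetric power limits, a common power-to-energy ratio, and common efficiencies. We remove all three assumptions and keep the same energy buffer, outside which the scheduled elements must start. The price is a reserve drawn from the most and least efficient elements of the fleet. Its required power does not grow with fleet size or horizon. Disaggregation is exact and causal. We prove that the buffer cannot be reduced in general. We also characterize, up to the buffer and the reserve, the ratings that a one-battery model can offer from a balanced initial state when its charging and discharging times are whole numbers of scheduling steps. Finally, for parameters in bounded ranges, realizable models with a number of composite batteries independent of fleet size and horizon approximate every schedule that the fleet can deliver, with an explicit error rate.
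\end{abstract}

\section{Introduction}

A battery fleet enters a scheduling problem through an aggregate model. That model should be small and linear, and the fleet should be able to deliver every schedule it allows.

Much is known when the elements are convex. Proportional sharing gives a sufficient virtual battery~\cite{hao}, and sums of several batteries give better inner approximations~\cite{altaha}. Exact descriptions exist for fleets that only discharge~\cite{evans} and for lossless fleets~\cite{mukhi}. The recent deformed-polytope method~\cite{xu} covers unequal losses, but its device model permits simultaneous charging and discharging.

Forbidding this, through a complementarity constraint, makes each element nonconvex. Robust restrictions recover feasibility, with a conservatism that grows over the horizon~\cite{nazir}. Shapley--Folkman and mean-field arguments show that large aggregates are nearly convex~\cite{hreinsson,liu}, but they do not certify exact delivery by a finite fleet. Such a certificate was obtained for identical elements in~\cite{homog}, using a priority stack controller (PSC).

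The closest work is Theorem~1 of Elsaadany and Almassalkhi~\cite{source}, which extends that certificate to elements of different sizes. It assumes symmetric power limits, one power-to-energy ratio, one pair of efficiencies, and nearly equal normalized initial states. Unequal ratios are handled there by derating, and the remaining structural assumptions are left to future work. Derating cannot equalize efficiencies. Nor can the theorem be applied separately to each efficiency when all efficiencies differ, because it assigns zero power to a fleet of one element.

This paper makes three contributions.
\begin{enumerate}
\item We prove realizability without the three structural assumptions, for any fleet that can spare a reserve whose power does not grow with fleet size or horizon (Theorem~\ref{thm:main}). The theorem of~\cite{source} is retained as a case that needs no reserve.
\item We give converses for one-battery models. They bound the attainable ratings and show that the energy buffer, both here and in~\cite{source}, is the smallest that works in general (Theorem~\ref{thm:tight}).
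\item We show that a bounded number of composite batteries represents mixed durations and initial states exactly, relative to a buffered element-level linear model, when the round-trip efficiency and a rational rate ratio are shared (Theorem~\ref{thm:exact}). An approximation guarantee follows for general fleets with bounded parameters (Corollary~\ref{cor}).
\end{enumerate}

Our controllers draw on wrap-around scheduling~\cite{mcnaughton}, bounded-lag scheduling~\cite{tijdeman,pfair}, and the counting argument behind the Shapley--Folkman lemma~\cite{starr}. The new ingredients are a controller that balances charging and discharging throughput separately, and a reserve that removes the remaining complementarity violations without drifting in energy.

Section~II sets up the models. Section~III gives the controllers and the main theorem. Section~IV studies tightness, and Section~V concludes. Proofs are in the Appendix.

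\section{Composite Battery Modeling}

\subsection{Battery Elements}
We use the element model of~\cite{source}. There are $K$ scheduling steps of length $\Delta t=M\delta t$, and $L=MK$ control steps of length $\delta t$. Element $i\in\{1,\dots,N\}$ starts with state of energy (SOE) $E^i(0)=E_0^i$ and obeys
\begin{subequations}\label{eq:el}
\begin{align}
&E^i(l+1)=E^i(l)+\delta t\big(\eta_\rc^iP_\rc^i(l)-P_\rd^i(l)/\eta_\rd^i\big),\label{eq:dyn}\\
&0\le E^i(l)\le\bar E^i,\label{eq:soe}\\
&0\le P_\rc^i(l)\le\bar P_\rc^i,\qquad 0\le P_\rd^i(l)\le\bar P_\rd^i,\label{eq:pow}\\
&P_\rc^i(l)P_\rd^i(l)=0.\label{eq:cc}
\end{align}
\end{subequations}
The limits are arbitrary positive numbers, and $\eta_\rc^i,\eta_\rd^i\in(0,1]$. Write $\rho_i=\eta_\rc^i\eta_\rd^i$ for the round-trip efficiency, and put
\[
\kappa=\frac{\max_i\rho_i}{\min_i\rho_i},\qquad P_{\max}=\max_i\max\{\bar P_\rc^i,\bar P_\rd^i\}.
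\]

\begin{definition}[Realizability~\cite{source}]
A dispatch $\{P_\rc[k],P_\rd[k]\}_{k=0}^{K-1}$ is \emph{realizable} if some solution of~\eqref{eq:el} satisfies
\begin{equation}\label{eq:sum}
\sum_iP_\rc^i(l)=P_\rc[k],\qquad\sum_iP_\rd^i(l)=P_\rd[k]
\end{equation}
for every $l$, where $k=\lfloor l/M\rfloor$.
\end{definition}

\subsection{Composite Batteries}
Choose a set $W$ of \emph{working} elements. For $i\in W$, choose operating rates $0<a_i\le\eta_\rc^i\bar P_\rc^i$ and $0<b_i\le\bar P_\rd^i/\eta_\rd^i$, and define the buffer
\[
\eps_i=\delta t\,(a_i+b_i).
\]
Composite battery $j\in\{1,\dots,m\}$ has rates $\alpha_j,\beta_j>0$ and a state range $[-u_j,v_j]$, where $u_j,v_j\ge0$. Element $i$ contributes a weight $w_{ij}\ge0$ to it. Batteries with no positive weight are discarded. The charging and discharging ratings of battery $j$ are
\begin{equation}\label{eq:ratings}
C_j=\alpha_j\sum_i\frac{w_{ij}}{\eta_\rc^i},\qquad D_j=\beta_j\sum_iw_{ij}\eta_\rd^i .
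\end{equation}
The shares of element $i$ in these ratings are $\mu_{ij}=\alpha_jw_{ij}/(\eta_\rc^iC_j)$ and $\nu_{ij}=\beta_jw_{ij}\eta_\rd^i/D_j$.

The weights are \emph{admissible} if, for all $i\in W$,
\begin{subequations}\label{eq:adm}
\begin{gather}
\sum_jw_{ij}\max\{\alpha_j/a_i,\ \beta_j/b_i\}\le1,\label{eq:admP}\\
\eps_i+\sum_jw_{ij}u_j\le E_0^i\le\bar E^i-\eps_i-\sum_jw_{ij}v_j.\label{eq:admE}
\end{gather}
\end{subequations}
They are \emph{disjoint} if each element has at most one positive weight. Conditions~\eqref{eq:adm} say only that no element is overcommitted. They impose no relation between different elements.

Given power margins $\sigma_j\ge0$, the composite model is
\begin{subequations}\label{eq:model}
\begin{align}
&x_j[k+1]=x_j[k]+\Delta t\,(\alpha_jp_j[k]-\beta_jq_j[k]),\\
&x_j[0]=0,\qquad -u_j\le x_j[k+1]\le v_j,\\
&p_j[k],q_j[k]\ge0,\qquad p_j[k]+q_j[k]\le1-\sigma_j,\\
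&P_\rc[k]=\sum_jC_jp_j[k],\qquad P_\rd[k]=\sum_jD_jq_j[k].
\end{align}
\end{subequations}
It is linear and has size $O(mK)$. Let $x_j(l)$ be the linear interpolation of $x_j[k]$ at the control steps. For admissible weights, the reference SOE
\begin{equation}\label{eq:ref}
E^i_{\rm ref}(l)=E_0^i+\sum_jw_{ij}x_j(l)
\end{equation}
lies in $[\eps_i,\bar E^i-\eps_i]$. Tracking it to within $\eps_i$ therefore guarantees~\eqref{eq:soe}.

\section{Composite Trajectory Disaggregation}

With unequal efficiencies, the energy lost depends on which elements carry the flow, so balancing SOEs is not enough. For example, take one composite battery with unit weights and $N\ge3$ half-full elements of unit capacity, with $\eta_\rc^i\bar P_\rc^i=\bar P_\rd^i/\eta_\rd^i=\alpha=\beta$. Let elements $1$ and $N$ be identical and less efficient than the rest, so that $\mu_1>\nu_1$. Apply the constant command $(p,q)=(\mu_1,\nu_1)$. The PSC charges the emptiest elements and discharges the fullest. If ties are broken by index, only elements $1$ and $N$ run, and they swap roles at every step. The fleet state is then periodic while the model state grows linearly.

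\subsection{Ring Controller}
Assume disjoint weights, fix a composite battery, and drop the index $j$. Order its elements so that
\begin{equation}\label{eq:order}
\Big|\sum_{i'\le i}(\nu_{i'}-\mu_{i'})\Big|\le\max_{i'}|\nu_{i'}-\mu_{i'}|\quad\text{for all }i.
\end{equation}
The terms sum to zero, so it suffices always to append a term whose sign opposes the current partial sum. This is the one-dimensional Steinitz ordering. In this order, cut $[0,1)$ into intervals $I_i^\rc$ of lengths $\mu_i$, and again into intervals $I_i^\rd$ of lengths $\nu_i$.

Now view $[0,1)$ as a circle. At each control step we partition it into sets $\Lambda_1,\Lambda_2,\Lambda_3$, labeled charge, discharge, and idle, of lengths
\[
(\pi_1,\pi_2,\pi_3)=(p[k],\,q[k],\,1-p[k]-q[k]).
\]
Element $i$ is provisionally assigned
\begin{equation}\label{eq:ring}
\hat P_\rc^i=C\,|I_i^\rc\cap\Lambda_1|,\qquad \hat P_\rd^i=D\,|I_i^\rd\cap\Lambda_2|.
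\end{equation}

Let $n(\theta)\in\mathbb Z^3$ count the labels that the point $\theta$ has received so far, and let $e_1,e_2,e_3$ be the unit vectors. The controller maintains $g\in\mathbb Z^3$, a sign $s$, and a partition of the circle into three possibly empty arcs $J_r$, of lengths $\lambda_r$, such that
\begin{equation}\label{eq:inv}
n(\theta)=g+s\,e_r\quad\text{for }\theta\in J_r .
\end{equation}
Initially $J_1$ is the whole circle, $g=-e_1$, and $s=+$. Each step proceeds as follows.
\begin{enumerate}
\item Select a case of Table~\ref{tab} that applies, temporarily permuting the names $1,2,3$ if necessary.
\item Traverse the circle in the direction $J_1,J_2,J_3$. Cut each arc into consecutive, possibly empty pieces with the listed labels, so that label $r$ has total length $\pi_r$.
\item Update $(g,s)$ as listed, and define the new arcs by~\eqref{eq:inv}.
\end{enumerate}

\begin{table*}[t]
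\centering
\caption{One step of the ring controller}\label{tab}
\begin{tabular}{clcccc}
\toprule
Case & Condition & Labels on $J_1$ & Labels on $J_2$ & Labels on $J_3$ & New $(g,s)$\\
\midrule
A & $s=+$ and $\lambda_1+\pi_1\ge1$ & $3,1,2$ & $1$ & $1$ & $(g+e_1,+)$\\
B & $s=+$ and $\lambda_r+\pi_r<1$ for all $r$ & $3,2$ & $1,3$ & $2,1$ & $(g+e_1+e_2+e_3,-)$\\
C & $s=-$, $\pi_2\le\lambda_2$, and $\pi_3\le\lambda_3$ & $1$ & $2,1$ & $1,3$ & $(g+e_1,-)$\\
D & $s=-$, $\pi_2\ge\lambda_2$, and $\pi_3\ge\lambda_3$ & $1,3,2$ & $2$ & $3$ & $(g-e_1,+)$\\
\bottomrule
\end{tabular}
\end{table*}

\begin{property}[Balanced labels]\label{pr:ring}
The step can always be carried out, and it preserves~\eqref{eq:inv}. Each $\Lambda_r$ is a union of at most two arcs. At all times, $n_r(\theta)$ is within $1$ of its mean over the circle.
\end{property}
\begin{proof}See Appendix~\ref{ap:ring}.\end{proof}

\subsection{The Reserve}\label{sec:res}
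The structural assumptions of~\cite{source} are replaced by a reserve. Define
\[
h_i=\min\Big\{\eta_\rc^i\bar P_\rc^i,\ \frac{\bar P_\rd^i}{\eta_\rd^i},\ \frac{E_0^i}{\delta t},\ \frac{\bar E^i-E_0^i}{\delta t}\Big\}.
\]
From its initial state, element $i$ can fill or drain at this rate for one control step. For a group $G$ of elements, put
\[
C(G)=\sum_{i\in G}\frac{h_i}{\eta_\rc^i},\quad D(G)=\sum_{i\in G}h_i\eta_\rd^i,\quad\rho(G)=\frac{D(G)}{C(G)}.
\]
Thus $\rho(G)$ is a weighted mean of the $\rho_i$ in $G$.

\begin{definition}[Reserve]
A \emph{reserve of size} $R>0$ consists of four disjoint groups $G_1,\dots,G_4$ outside $W$, each with $D(G)\ge R$, such that $\rho_-\le\rho_i\le\rho_+$ for all $i\in W$, where
\[
\rho_-=\sqrt{\rho(G_1)\rho(G_2)},\qquad\rho_+=\sqrt{\rho(G_3)\rho(G_4)}.
\]
\end{definition}

To construct one, sort the fleet by $\rho_i$. Fill $G_1,G_2$ from the low end and $G_3,G_4$ from the high end, closing each group as soon as $D(G)\ge R$. Any of the remaining elements may be put in $W$. The elements taken satisfy
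\begin{equation}\label{eq:cost}
\sum_{i\text{ taken}}h_i\eta_\rd^i<4(R+P_{\max}).
\end{equation}
The construction fails only if it exhausts the fleet, in which case the whole fleet satisfies~\eqref{eq:cost}.

\subsection{Sufficient Conditions for Realizable Dispatch}
A \emph{provisional disaggregation} is a choice of powers for the working elements that satisfies \eqref{eq:dyn}--\eqref{eq:pow} and~\eqref{eq:sum}. Its \emph{overlap} at a control step is the total charging power of the elements that violate~\eqref{eq:cc}. A construction is \emph{causal} if its actions in scheduling step $k$ use only the commands $p_j,q_j$ up to step $k$.

\subsubsection{Energy Limits with Bounded Overlap}
The ring controller confines violations to the neighborhoods of four points per composite battery.

\begin{prop}[Disjoint weights]\label{p:ring}
Let the weights be admissible and disjoint. For every solution of~\eqref{eq:model}, the ring controller gives a causal provisional disaggregation with overlap at most $4m\kappa P_{\max}$ at every step.
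\end{prop}
\begin{proof}See Appendix~\ref{ap:p1}.\end{proof}

With a power margin of $1/M$, an element may serve several composite batteries, and the bound no longer depends on $m$.

\begin{prop}[General weights]\label{p:shift}
Let the weights be admissible, $M\ge2$, and $\sigma_j=1/M$ for all $j$. Every solution of~\eqref{eq:model} has a causal provisional disaggregation with overlap at most $2(M-1)P_{\max}$ at every step.
\end{prop}
\begin{proof}See Appendix~\ref{ap:p2}.\end{proof}

\subsubsection{Restoring Complementarity}
Suppose that two groups take turns, one charging while the other discharges. If the ratio of discharging to charging power is the geometric mean of their round-trip efficiencies, a weighted sum of their SOEs is conserved, and they can continue indefinitely. Two such pairs cover all ratios between $\rho_-$ and $\rho_+$.

\begin{prop}[Exact repair]\label{p:repair}
Suppose a reserve of size $R$ is available. A provisional disaggregation with overlap at most $R$ at every step can be converted, step by step, into a solution of~\eqref{eq:el} and~\eqref{eq:sum}. The SOEs of the working elements are unchanged.
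\end{prop}
\begin{proof}See Appendix~\ref{ap:p3}.\end{proof}

\subsection{Composite Battery Model for General Fleets}

\begin{theorem}[Realizable composite model]\label{thm:main}
Let the element parameters be arbitrary and the weights admissible. For every horizon $K$, every dispatch satisfying~\eqref{eq:model} is realizable by a causal controller in each of the following cases.
\begin{enumerate}
\item[(i)] The weights are disjoint, all $\sigma_j=0$, and there is a reserve of size $4m\kappa P_{\max}$.
\item[(ii)] $M\ge2$, all $\sigma_j=1/M$, and there is a reserve of size $2(M-1)P_{\max}$.
\item[(iii)] The weights are disjoint, the elements of each composite battery share one round-trip efficiency, and $\sigma_j=\max_i\mu_{ij}$. No reserve is needed.
\end{enumerate}
In case~(iii), $E_0^i$ may be replaced in~\eqref{eq:admE} by $E_0^i-w_{ij}o_i$, where $j$ is the battery containing $i$. The offsets $o_i$ within battery $j$ must satisfy $\sum_i\mu_{ij}o_i=0$ and differ from each other by at most $\delta t(\alpha_j+\beta_j)$.
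\end{theorem}
\begin{proof}See Appendix~\ref{ap:t1}.\end{proof}

Cases (i) and (ii) are the new content. Case~(iii) is the PSC argument of~\cite{source,homog} in our coordinates. To recover Theorem~1 of~\cite{source}, let $\omega$ be the common power-to-energy ratio and $x_0=\sum_iE_0^i/\sum_i\bar E^i$. Take $m=1$, $w_i=\bar E^i$, $\alpha=\eta_\rc\omega$, $\beta=\omega/\eta_\rd$, and full operating rates. With $\eps=\delta t(\alpha+\beta)$, set $u=x_0-\eps$, $v=1-x_0-\eps$, and $o_i=E_0^i/\bar E^i-x_0$. Then $\eps_i=\eps\bar E^i$, so the buffer in all three cases is that of~\cite{source}.

\begin{remark}[Size of the reserve]
Consider 5~kW elements with one-way efficiencies anywhere in $[0.89,0.95]$, each able to run at full power in either direction for one control step from its initial state. Then $\kappa<1.14$ and $h_i\eta_\rd^i\ge3.96$~kW. Case~(i) with $m=1$ needs $R<22.8$~kW, which is at most six elements per group. Hence 24 reserve elements suffice, however large the fleet and the horizon are. Some loss of power is unavoidable, since at least one element cannot discharge whenever $P_\rc[k]>0$.
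\end{remark}

\section{Tightness Results}

We first ask how much any one-battery model could offer, and then how much is gained by using several.

\subsection{One Composite Battery}

\begin{theorem}[Ratings and buffer]\label{thm:tight}
Let $m=1$, $\alpha,\beta>0$, and $\eps=\delta t(\alpha+\beta)$.

(a) Consider~\eqref{eq:model} with $\sigma=0$, $u+v=1$, and arbitrary ratings $C,D>0$. Let $1/\alpha$ and $1/\beta$ be multiples of $\Delta t$. If all its dispatches are realizable for every $K$, then~\eqref{eq:ratings} holds for some weights on the whole fleet with
\begin{equation}\label{eq:box}
0\le w_i\le\min\Big\{\bar E^i,\ \frac{\eta_\rc^i\bar P_\rc^i}{\alpha},\ \frac{\bar P_\rd^i}{\eta_\rd^i\beta}\Big\}.
\end{equation}

(b) Conversely, let $C,D$ arise from weights satisfying~\eqref{eq:box}. Suppose $E_0^i=x_0\bar E^i$ for all $i$, with $\eps\le x_0\le1-\eps$. Then there is a model with the same $\alpha,\beta$, with $\sigma=0$ and $u+v=1-2\eps$, all of whose dispatches are realizable. Its ratings fall short of $C$ and $D$ by at most
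\[
(16\kappa+4)\,P_{\max}\,\frac{\max\{\alpha/\beta,\beta/\alpha\}}{\min_i\rho_i}.
\]

(c) Let $0\le\eps'<\eps\le1/3$, and fix an integer $n_0\ge0$. There are $x_0\in[\eps',1-\eps']$ and $K$ such that the following holds for all large $n$. Take $n+n_0$ identical elements with $\bar E^i=1$, $\eta_\rc\bar P_\rc^i=\alpha$, and $\bar P_\rd^i/\eta_\rd=\beta$. Let $n$ of them have weight $1$ and start at $x_0$. The others have weight $0$ and any initial states. Then the model with
\[
\sigma=n_0/n,\qquad u=x_0-\eps',\qquad v=1-x_0-\eps'
\]
contains a dispatch that is not realizable.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:t2}.\end{proof}

Parts (a) and (c) apply even to controllers that know the whole schedule. By part~(c), neither a bounded number of spare elements nor a power margin worth a bounded number of elements permits a smaller buffer in general. Taking $n_0=1$ shows that the buffer of~\cite{source} is sharp as well.

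\subsection{Several Composite Batteries}
The derating in~\eqref{eq:box}, which extends the limiting procedure of~\cite{source}, is thus forced by the use of one battery. Case~(ii) of Theorem~\ref{thm:main} avoids it by sharing elements among batteries.

Let $M\ge2$. As a benchmark, let $\mathcal L$ be the set of dispatches
\[
P_\rc[k]=\sum_{i\in W}\frac{a_i\phi_i[k]}{\eta_\rc^i},\qquad P_\rd[k]=\sum_{i\in W}\eta_\rd^ib_i\psi_i[k],
\]
where $\phi_i,\psi_i\ge0$, $\phi_i+\psi_i\le1-1/M$, and
\[
\eps_i\le E_0^i+\Delta t\sum_{k'<k}\big(a_i\phi_i[k']-b_i\psi_i[k']\big)\le\bar E^i-\eps_i
\]
for $k=0,\dots,K$. This is~\eqref{eq:model} with one battery per element. Given the reserve of case~(ii), all of $\mathcal L$ is realizable, and so is any inner approximation of it.

\begin{theorem}[Exact compression]\label{thm:exact}
Let $M\ge2$. Suppose that, for all $i\in W$, $\eps_i\le E_0^i\le\bar E^i-\eps_i$ and $a_i/b_i=n_\rc/n_\rd$, where $n_\rc,n_\rd$ are positive integers. Suppose also that the $\rho_i$ in $W$ agree to within a factor $1+\zeta$. Put
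\[
\tau=\max_{i\in W}\frac{\bar E^i}{a_i+b_i},\qquad n=\Big\lceil(n_\rc+n_\rd)\frac{\tau-2\delta t}{\Delta t-\delta t}\Big\rceil.
\]
There is an admissible model with $\sigma_j=1/M$ and $m\le(n+1)(n+2)/2$ for which the following holds for every $K$. Its dispatches lie in $\mathcal L$. For each dispatch in $\mathcal L$, it contains one with the same $P_\rc[k]$ and with $P_\rd[k]$ equal to within a factor $1+\zeta$, for all $k$. In particular, if $\zeta=0$, its dispatch set is exactly $\mathcal L$.
\end{theorem}
\begin{proof}See Appendix~\ref{ap:t3}.\end{proof}

For example, take $\Delta t=1$~h, $a_i=b_i$, and one round-trip efficiency. Fifteen composite batteries then reproduce $\mathcal L$ for any mix of durations $\bar E^i/a_i\le4$~h and any initial SOEs outside the buffers.

The last result compares the composite model with the true nonconvex fleet. Write $A_i=\eta_\rc^i\bar P_\rc^i$, $B_i=\bar P_\rd^i/\eta_\rd^i$, $S_i=A_i+B_i$, and $P_{\rm tot}=\sum_i(\bar P_\rc^i+\bar P_\rd^i)$.

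\begin{corollary}[Approximation of all realizable dispatches]\label{cor}
Fix $\gamma\in(0,1/2]$. Suppose every element has $\rho_i\ge\gamma$ and $\min\{A_i,B_i\}\ge\gamma S_i$, and that both $E_0^i$ and $\bar E^i-E_0^i$ lie in $[\gamma S_i\Delta t,\ S_i\Delta t/\gamma]$. For every integer $Q\ge1$ there is a model~\eqref{eq:model} with $m=O(Q^4)$ whose dispatches are all realizable. Every realizable dispatch of the fleet is within
\[
O\Big(\Big(\frac1Q+\frac1M\Big)P_{\rm tot}+MP_{\max}\Big)
\]
of one of them, in every coordinate. The model does not depend on $K$, and the implied constants depend only on $\gamma$.
\end{corollary}
\begin{proof}See Appendix~\ref{ap:cor}.\end{proof}

\section{Conclusion}
A realizable linear aggregate does not require symmetric ratings, equal durations, or equal efficiencies. A reserve whose power does not grow with fleet size or horizon can replace these assumptions, and the energy buffer remains the smallest that works in general. We have not optimized the reserve constants, so cases (i) and (ii) offer little for fleets of a few dozen elements. We leave open whether the factor $M$ in the reserve of case~(ii) is necessary. Self-discharge, uncertain parameters, and network constraints are not covered.

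\section{AI Usage Disclosure}
This paper, including its proofs, was produced by an AI system. No numerical experiments were run.

\appendix

\subsection{Proof of Property~\ref{pr:ring}}\label{ap:ring}
If $s=+$, case A or B applies after a permutation. If $s=-$, two of the three numbers $\pi_r-\lambda_r$ have the same weak sign, so case C or D applies. Since $\sum_r\pi_r=\sum_r\lambda_r=1$, the pieces can be chosen as follows.
\begin{itemize}
\item In case A, the pieces of $J_1$ have lengths $\pi_3$, $\lambda_1+\pi_1-1$, and $\pi_2$.
\item In case B, we need a nonnegative $3\times3$ matrix with zero diagonal, row sums $\lambda_r$, and column sums $\pi_r$. It exists by max-flow min-cut: row $r$ can reach columns of total $1-\pi_r\ge\lambda_r$, and any two rows together reach all columns.
\item In case C, the pieces labeled $2$ and $3$ have lengths $\pi_2$ and $\pi_3$.
\item In case D, the pieces of $J_1$ have lengths $\pi_1$, $\pi_3-\lambda_3$, and $\pi_2-\lambda_2$.
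\end{itemize}
A piece of $J_r$ with label $r'$ has new count $g+se_r+e_{r'}$. Written in the form~\eqref{eq:inv} with the new $(g,s)$, the successive pieces have the indices
\begin{align*}
\text{A: }&3,1,2\mid2\mid3, & \text{B: }&2,3\mid3,1\mid1,2,\\
\text{C: }&1\mid1,2\mid3,1, & \text{D: }&1,3,2\mid1\mid1.
\end{align*}
Read cyclically, each list has one run per index. The new $J_r$ are therefore arcs. In each row of Table~\ref{tab}, every label has at most two runs, which gives the claim about $\Lambda_r$. Finally, by~\eqref{eq:inv}, the values of $n_r$ differ by at most $1$, so each is within $1$ of the mean. \qed

\subsection{Proof of Proposition~\ref{p:ring}}\label{ap:p1}
Elements with no positive weight stay idle. Fix one composite battery. The powers~\eqref{eq:ring} sum to $Cp[k]$ and $Dq[k]$. By~\eqref{eq:admP}, $\hat P_\rc^i\le C\mu_i=\alpha w_i/\eta_\rc^i\le\bar P_\rc^i$, and likewise $\hat P_\rd^i\le\bar P_\rd^i$.

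Summing~\eqref{eq:dyn} over the first $l$ steps gives
\[
E^i(l)-E_0^i=\delta t\,w_i\Big(\frac{\alpha}{\mu_i}\int_{I_i^\rc}n_1-\frac{\beta}{\nu_i}\int_{I_i^\rd}n_2\Big).
\]
Replacing both averages by averages over the whole circle gives $E^i_{\rm ref}(l)-E_0^i$. By Property~\ref{pr:ring},
\[
|E^i(l)-E^i_{\rm ref}(l)|\le\delta t\,w_i(\alpha+\beta)\le\eps_i,
\]
so~\eqref{eq:soe} holds.

It remains to bound the overlap. Let $\mu_*=\max_i\mu_i$ and $\bar\rho=\sum_i\mu_i\rho_i$. Then $\nu_i=\mu_i\rho_i/\bar\rho$, so $|\nu_i-\mu_i|\le(\kappa-1)\mu_*$. By~\eqref{eq:order}, corresponding endpoints of $I_i^\rc$ and $I_i^\rd$ differ by at most $(\kappa-1)\mu_*$. Hence every point of $I_i^\rc$ is within $\kappa\mu_*$ of every point of $I_i^\rd$.

If element $i$ violates~\eqref{eq:cc}, then $I_i^\rd$ meets $\Lambda_2$, so all of $I_i^\rc\cap\Lambda_1$ is within $\kappa\mu_*$ of $\Lambda_2$. The set $\Lambda_1$ consists of at most two arcs and is disjoint from $\Lambda_2$. Its points within that distance of $\Lambda_2$ therefore have measure at most $4\kappa\mu_*$. The $I_i^\rc$ are disjoint, so the overlap is at most $4\kappa\mu_*C\le4\kappa P_{\max}$. Summing over the $m$ batteries completes the proof. \qed

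\subsection{Proof of Proposition~\ref{p:shift}}\label{ap:p2}
Fix a scheduling step, and suppose inductively that every working element starts it at its reference SOE. Define
\begin{equation}\label{eq:duty}
\phi_i=\sum_j\frac{w_{ij}\alpha_jp_j}{a_i},\qquad\psi_i=\sum_j\frac{w_{ij}\beta_jq_j}{b_i}.
\end{equation}
By~\eqref{eq:admP}, $\phi_i+\psi_i\le1-1/M$. The powers $a_i\phi_i/\eta_\rc^i$ and $\eta_\rd^ib_i\psi_i$ sum to $P_\rc[k]$ and $P_\rd[k]$, and they generate the reference SOE.

Let $n_i=\lceil M\phi_i\rceil$, so that $M\phi_i\le n_i\le M-1$ and $M\psi_i\le M-n_i$. Put $\phi_i'=M\phi_i/n_i$, read as $0$ if $n_i=0$, and $\psi_i'=M\psi_i/(M-n_i)$. Both lie in $[0,1]$. For $z,t\in\{0,\dots,M-1\}$ define
\[
\chi_{iz}(t)=\Big\lfloor\frac{(t+1)n_i+z}{M}\Big\rfloor-\Big\lfloor\frac{tn_i+z}{M}\Big\rfloor\in\{0,1\}.
\]
In \emph{pattern} $z$, element $i$ charges with power $a_i\phi_i'/\eta_\rc^i$ at substep $t$ if $\chi_{iz}(t)=1$. Otherwise it discharges with power $\eta_\rd^ib_i\psi_i'$. Each pattern satisfies~\eqref{eq:pow} and~\eqref{eq:cc}. After $t$ substeps, its deviation from the reference SOE is
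\[
\delta t\,(a_i\phi_i'+b_i\psi_i')\Big(\Big\lfloor\frac{tn_i+z}{M}\Big\rfloor-\frac{tn_i}{M}\Big).
\]
This is at most $\eps_i$ in absolute value, and it vanishes at $t=M$. Any convex combination of the patterns of element $i$ inherits these two facts and~\eqref{eq:pow}.

We seek one such combination per element so that~\eqref{eq:sum} holds at all $M$ substeps. The uniform combinations do this, because the mean of $\chi_{iz}(t)$ over $z$ is $n_i/M$. Each pattern of element $i$ has exactly $n_i$ charging substeps, so its charging and discharging totals do not depend on $z$. The two equations for the last substep are therefore redundant.

The nonnegative coefficients are thus subject to $|W|+2(M-1)$ equations, and a basic feasible solution has at most that many positive entries. Every element uses at least one of them. So at most $2(M-1)$ elements mix patterns, and only these can violate~\eqref{eq:cc}. Each charges with power at most $P_{\max}$. \qed

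\subsection{Proof of Proposition~\ref{p:repair}}\label{ap:p3}
Fix a control step with provisional powers $\hat P_\rc^i,\hat P_\rd^i$. For $i\in W$, put $\xi_i=\min\{\hat P_\rc^i,\hat P_\rd^i/\rho_i\}$ and apply
\[
P_\rc^i=\hat P_\rc^i-\xi_i,\qquad P_\rd^i=\hat P_\rd^i-\rho_i\xi_i.
\]
These powers satisfy~\eqref{eq:pow} and~\eqref{eq:cc}. The SOE is unchanged because $\eta_\rc^i\xi_i=\rho_i\xi_i/\eta_\rd^i$.

The missing charging power is $X=\sum_i\xi_i\le R$. The missing discharging power is $Y=\sum_i\rho_i\xi_i\in[\rho_-X,\rho_+X]$. Hence there are $X_-,X_+\in[0,R]$ with
\[
X=X_-+X_+,\qquad Y=\rho_-X_-+\rho_+X_+.
\]
We show that $G_1,G_2$ can supply $(X_-,\rho_-X_-)$ at every step. The same argument shows that $G_3,G_4$ can supply $(X_+,\rho_+X_+)$.

A group $G$ shares charging power in proportion to $h_i/\eta_\rc^i$, and discharging power in proportion to $h_i\eta_\rd^i$. Its SOEs then keep the form $E_0^i+\delta t\,h_iz_G$, with $z_G=0$ initially. Charging with total power $y$ raises $z_G$ by $y/C(G)$, and discharging with total power $y$ lowers it by $y/D(G)$. We have $C(G)\ge D(G)\ge R$. So for $y\le R$ the power limits hold and $z_G$ moves by at most $1$. The energy limits hold whenever $|z_G|\le1$.

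Let one group $G$ of the pair charge $X_-$ while the other, $G'$, discharges $\rho_-X_-\le R$. The quantity
\[
z_G\sqrt{C(G)D(G)}+z_{G'}\sqrt{C(G')D(G')}
\]
changes by
\[
X_-\sqrt{\rho(G)}-\frac{\rho_-X_-}{\sqrt{\rho(G')}}=0,
\]
whichever group charges. It therefore stays zero, so one group always has $z\le0$ while the other has $z\ge0$. Let the first charge and the second discharge. Both states then remain in $[-1,1]$. No reserve element charges and discharges at once, and~\eqref{eq:sum} is restored. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{ap:t1}
Cases (i) and (ii) follow by combining Proposition~\ref{p:repair} with Propositions~\ref{p:ring} and~\ref{p:shift}, respectively. Elements outside $W$ and the reserve stay idle.

For case~(iii) we follow~\cite{source}. Fix a battery, so that $\mu_i=\nu_i$, and put $\eps=\delta t(\alpha+\beta)$ and
\[
z_i(l)=o_i+(E^i(l)-E_0^i)/w_i.
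\]
At each step, lay intervals of lengths $\mu_i$ along $[0,1]$ in increasing order of $z_i$. Assign powers as in~\eqref{eq:ring}, using these intervals for both directions, with $\Lambda_1=[0,p]$ and $\Lambda_2=[1-q,1]$. This gives~\eqref{eq:pow} and~\eqref{eq:sum}. It also gives~\eqref{eq:cc}, since $1-p-q\ge\max_i\mu_i$.

The increments of the $z_i$ lie in $[-\beta\delta t,\alpha\delta t]$ and are nonincreasing along the order. So if $0\le z_i-z_{i'}\le\eps$ before a step, then $|z_i-z_{i'}|\le\eps$ after it. The spread thus never exceeds $\eps$. Also $\sum_i\mu_iz_i(l)=x(l)$, so $|z_i(l)-x(l)|\le\eps$. Since $E^i=(E_0^i-w_io_i)+w_iz_i$ and $w_i\eps\le\eps_i$, the modified condition~\eqref{eq:admE} gives~\eqref{eq:soe}. \qed

\subsection{Proof of Theorem~\ref{thm:tight}}\label{ap:t2}
(a) Drive the model to $x=-u$. Then run $T$ cycles, each consisting of $p=1$ for a time $1/\alpha$ and $q=1$ for a time $1/\beta$. In a realization, let $w_i^+$ and $w_i^-$ be the average energy per cycle that enters and leaves the store of element $i$.

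By~\eqref{eq:sum}, no element discharges in a charging phase, or charges in a discharging phase. Hence
\[
w_i^+\le\min\Big\{\bar E^i,\frac{\eta_\rc^i\bar P_\rc^i}{\alpha}\Big\},\quad w_i^-\le\min\Big\{\bar E^i,\frac{\bar P_\rd^i}{\eta_\rd^i\beta}\Big\}.
\]
Moreover $\sum_iw_i^+/\eta_\rc^i=C/\alpha$, $\sum_iw_i^-\eta_\rd^i=D/\beta$, and $|w_i^+-w_i^-|\le\bar E^i/T$. A subsequential limit as $T\to\infty$ gives the required weights.

(b) Build a reserve of size $4\kappa P_{\max}$ as in Section~\ref{sec:res}. Let $W$ consist of the remaining elements with $w_i>0$. Set $a_i=w_i\alpha$, $b_i=w_i\beta$, $u=x_0-\eps$, and $v=1-x_0-\eps$. Then~\eqref{eq:adm} holds, so Theorem~\ref{thm:main}(i) applies.

Every element has $h_i\ge w_i\min\{\alpha,\beta\}$. Its contribution to either rating is therefore at most $\max\{\alpha/\beta,\beta/\alpha\}\,h_i\eta_\rd^i/\rho_i$. Summing over the reserve and using~\eqref{eq:cost} gives the bound. If the construction exhausts the fleet, the same bound holds for $C$ and $D$ themselves, and zero ratings suffice.

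(c) Put $d=(\eps-\eps')/2$. Choose $K$ with $L\beta\delta t\ge2\eps$. Choose $x_0\in[\eps',\eps'+\eps)$ with
\[
x_0-L\beta\delta t\in-d+\eps\mathbb Z.
\]
Then $x_0\le1-\eps'$, because $\eps\le1/3$. For $n\ge2n_0$ there are constants $p,q\ge0$ with $p+q=1-n_0/n$ and
\[
L\delta t\,(\alpha p-\beta q)=\eps'-x_0\in(-\eps,0].
\]
This command is feasible in the model, since $x$ moves linearly from $0$ to $-u$. Suppose it is realizable.

Call an element's power divided by the corresponding limit its duty. For each of the $n$ weighted elements, let $\iota_i$ be $L$ minus the sum of its duties over the horizon. The other elements supply a total duty of at most $n_0$ per step. Averaging over the $n$ weighted elements therefore gives
\begin{equation}\label{eq:avg}
\frac1n\sum_i\iota_i\le\frac{2Ln_0}{n},\quad\frac1n\sum_iE^i(L)\le\eps'+\frac{L\eps n_0}{n}.
\end{equation}

By~\eqref{eq:cc}, element $i$ has a single direction at each step; count an idle step as charging. Raising every step to full power in its direction would give a final value $y_i\in-d+\eps\mathbb Z$ with $|E^i(L)-y_i|\le\eps\iota_i$. We claim that
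\[
E^i(L)\ge\eps-d-\eps^2\iota_i/d .
\]
If $y_i\ge\eps-d$, this follows from $d\le\eps$. Otherwise $y_i\le-d$. Then $E^i(L)\ge0$ forces $\eps\iota_i\ge d$, so the right side is negative and the claim holds again.

Averaging the claim and using~\eqref{eq:avg} gives $\eps'\ge\eps-d-O(1/n)$. Since $\eps-d=\eps'+d$, this fails for large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{ap:t3}
We round all states with one common random threshold, a standard device (see, e.g.,~\cite{btv}). Put $H=\Delta t-\delta t$. For $\theta$ uniform on $[0,1)$, define
\[
[y]_\theta=H\lfloor y/H+\theta\rfloor.
\]
This map is nondecreasing in $y$, fixes $0$, and has mean $y$. Also, $[y']_\theta-[y]_\theta$ equals $y'-y$ rounded up or down to a multiple of $H$.

\emph{The model.} Take one battery with $(\alpha_j,\beta_j)=(n_\rc,n_\rd)$ for each pair $(u_j,v_j)$ of nonnegative multiples of $H$ with $u_j+v_j\le nH$. There are $(n+1)(n+2)/2$ such pairs. Write $(a_i,b_i)=s_i(n_\rc,n_\rd)$ and
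\[
U_i=\frac{E_0^i-\eps_i}{s_i},\qquad V_i=\frac{\bar E^i-E_0^i-\eps_i}{s_i}.
\]
Then $U_i,V_i\ge0$ and $U_i+V_i\le nH$. So $(-[-U_i]_\theta,[V_i]_\theta)$ is always one of the pairs. Let $\Theta_{ij}$ be the set of $\theta$ for which it is pair $j$, and put $w_{ij}=s_i|\Theta_{ij}|$. Taking means shows that~\eqref{eq:adm} holds with equality throughout. By~\eqref{eq:ref} and~\eqref{eq:duty}, every dispatch of this model lies in $\mathcal L$.

\emph{Splitting one element.} Take a dispatch in $\mathcal L$ and fix $i$. Let
\[
y[k]=\Delta t\,(n_\rc\phi_i[k]-n_\rd\psi_i[k]),\qquad x[k]=\sum_{k'<k}y[k'].
\]
Then $x[k]\in[-U_i,V_i]$ and $y[k]\in[-n_\rd H,n_\rc H]$. For $y$ in the latter interval, consider the pairs $(\phi,\psi)\ge0$ with $\phi+\psi\le1-1/M$ that produce the increment $y$. They form a segment. One endpoint is
\[
f_0(y)=\Big(\frac{\max\{y,0\}}{n_\rc\Delta t},\ \frac{\max\{-y,0\}}{n_\rd\Delta t}\Big).
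\]
The other, $f_1(y)$, has $\phi+\psi=1-1/M$ and is affine in $y$. Both maps are affine between consecutive multiples of $H$.

Choose $t_k\in[0,1]$ so that $F_k=(1-t_k)f_0+t_kf_1$ satisfies $F_k(y[k])=(\phi_i[k],\psi_i[k])$. Put $y^\theta[k]=[x[k+1]]_\theta-[x[k]]_\theta$, which also lies in $[-n_\rd H,n_\rc H]$. For $\theta\in\Theta_{ij}$, the commands $F_k(y^\theta[k])$ are feasible for battery $j$, because they generate the states $[x[k]]_\theta\in[-u_j,v_j]$. Their mean over $\theta\in[0,1)$ is $(\phi_i[k],\psi_i[k])$, since $F_k$ is affine between the two roundings of $y[k]$.

Averaging over each $\Theta_{ij}$ of positive length gives a schedule $(p_{ij},q_{ij})$ that is feasible for battery $j$, and
\[
\sum_jw_{ij}(p_{ij},q_{ij})=s_i(\phi_i,\psi_i).
\]

\emph{Merging elements.} Set $(p_j,q_j)=\sum_i\mu_{ij}(p_{ij},q_{ij})$, which is feasible by convexity. Then
\[
\sum_jC_jp_j=\sum_{i,j}\frac{n_\rc w_{ij}p_{ij}}{\eta_\rc^i}=P_\rc .
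\]
With $\bar\rho_j=\sum_i\mu_{ij}\rho_i$, we also have
\[
\sum_jD_jq_j=\sum_{i,j}\bar\rho_j\frac{n_\rd w_{ij}q_{ij}}{\eta_\rc^i}.
\]
The given $P_\rd$ is the same sum with $\rho_i$ in place of $\bar\rho_j$. The two therefore agree to within a factor $1+\zeta$. \qed

\subsection{Proof of Corollary~\ref{cor}}\label{ap:cor}
If $Q<2/\gamma$ or $M<2/\gamma$, the model containing only the zero dispatch meets the bound. So assume $Q,M\ge2/\gamma$. Then $h_i=\min\{A_i,B_i\}\ge\gamma S_i$, and
\[
\bar P_\rc^i+\bar P_\rd^i=\eta_\rd^i(A_i/\rho_i+B_i)\le h_i\eta_\rd^i/\gamma^2 .
\]
Build a reserve of size $2(M-1)P_{\max}$. By~\eqref{eq:cost}, the elements taken have total rating $O(MP_{\max})$. If they exhaust the fleet, the zero dispatch again suffices. Otherwise let $W$ be the remaining elements.

For $i\in W$, let $a_i,b_i$ be $A_i,B_i$ rounded down to multiples of $S_i/Q$. Each rate keeps at least a fraction $1-1/(\gamma Q)\ge1/2$ of its value. The integer multipliers satisfy $n_\rc+n_\rd\in\{Q-1,Q\}$, so $O(Q)$ pairs occur. Divide $[\gamma,1]$ into $O(Q)$ efficiency bins whose endpoints have ratio at most $1+1/Q$. The pairs and bins split $W$ into $O(Q^2)$ classes.

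Since $\eps_i\le S_i\delta t\le\gamma S_i\Delta t$, Theorem~\ref{thm:exact} applies to each class, with $\zeta=1/Q$ and $\tau\le4\Delta t/\gamma$. It uses $O(Q^2)$ batteries per class, so $m=O(Q^4)$. By Theorem~\ref{thm:main}(ii), the one reserve makes every dispatch of the combined model realizable.

Now take any realizable dispatch, and average the powers of each working element over each scheduling step. This preserves its SOE at the ends of the steps. By~\eqref{eq:cc}, its average charging and discharging duties sum to at most $1$. Multiply the averaged powers by
\[
\lambda=\Big(1-\frac1M\Big)\Big(1-\frac1{\gamma Q}\Big)\Big(1-\frac1{\gamma M}\Big).
\]
The first two factors give $\phi_i+\psi_i\le1-1/M$. The scaled SOE is $(1-\lambda)E_0^i+\lambda E^i(Mk)$. Its distance from either energy limit is at least $(1-\lambda)\gamma S_i\Delta t\ge S_i\delta t\ge\eps_i$.

The scaled dispatch of each class thus lies in its set $\mathcal L$, and Theorem~\ref{thm:exact} matches it to within a factor $1+1/Q$. In each coordinate, omitting the reserve costs $O(MP_{\max})$, scaling costs at most $(1-\lambda)P_{\rm tot}$, and matching costs at most $P_{\rm tot}/Q$. Adding these gives the stated bound. \qed

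\end{document}
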